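\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Multi-Level Strategic Classification:\\
A Short Proof that Promotion and Relegation Incentivize Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In strategic classification, an agent can earn a favorable decision by improving or, more cheaply, by gaming. Huang, Alkarmi and Liu (2026) showed that a ladder of classifiers with promotion and relegation can lead a farsighted agent to any target by improvement alone. They also found the smallest reward that makes this possible and the shortest ladder at that reward. Their proof analyzes a six-branch Bellman equation. We prove the theorem by comparing trajectories directly, with no value function or fixed-point argument. The tools are one telescoping sum and one completed square, and they give a strictly weaker condition on the cost of gaming. We also specify the initial states from which gaming is forbidden, which the original statement leaves implicit, and show by example that this choice matters.
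\end{abstract}

\section{Introduction}

Someone who faces a single test may find it cheaper to fake a skill than to learn it. A series of ever harder tests changes the calculation. An apprentice who learns this year's material still knows most of it next year, while one who cheated has to hide the old gap along with the new one.

Strategic classification studies such responses to a published decision rule \citep{hardt}, and in particular which rules reward real improvement \citep{kleinberg}. \citet{hal}, henceforth HAL, introduced a multi-level model in which an agent is promoted, kept or relegated after every test. The agent discounts the future, its skill decays, and higher levels give its skill a \emph{leg-up}. Their main result, Theorem~4.2, identifies a critical reward rate. Below it, no sequence of thresholds induces an honest climb. At or above it, equally spaced thresholds do so for every target, provided gaming is not too cheap. At the critical rate, no shorter sequence works.

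The work closest to this paper is HAL's own proof (their Appendices B and D), which is the only one we know. It splits the Bellman equation into six branches. Infeasibility comes from a three-part structural lemma on the value function and a backward induction over levels. Feasibility comes from showing that the Bellman operator preserves a class of functions with a separate Lipschitz constant between each pair of thresholds. Optimality rests on a variant of the induction whose proof is omitted. We keep HAL's change of variables and the deviations behind their negative results, but apply them to a single trajectory. The new step is an inequality between the total amount of gaming and the total amount of missing skill. Appendix~\ref{app:related} gives further credits.

This paper makes three contributions.
\begin{enumerate}
\item We give an elementary, self-contained proof of all three assertions of the theorem: infeasibility, feasibility and optimality.
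\item We replace the two conditions on the gaming cost by a single, strictly weaker one.
\item We clarify the scope of the no-gaming constraint. It must cover some agents who start above the entry level, as it does in HAL's proof, and it cannot cover all states.
\end{enumerate}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:agent} solves the agent's problem for equally spaced thresholds, Section~\ref{sec:principal} states the main theorem, and Section~\ref{sec:discussion} discusses its scope. The complete proof of the main theorem occupies Appendices~\ref{app:identity}--\ref{app:principal}.

\section{Model and Preliminaries}\label{sec:model}

\paragraph{The model}
The model is HAL's. There are levels $0,1,\dots,L$, where $L\ge1$.\footnote{HAL use both $0$ and $1$ for the entry level. The formulas in their Theorem~4.2 are correct as printed when it is $0$, so we number from $0$.} The parameters are a discount factor $\beta\in(0,1)$, a retention factor $\gamma\in(0,1)$, a leg-up factor $\delta>0$, a reward rate $r>0$, and unit costs $0<c^-<c^+$ of gaming and improvement. We write $(v)_+=\max\{v,0\}$.

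\paragraph{The agent}
At time $t\ge0$ the agent has level $l_t$ and attribute $x_t\ge0$. It chooses an improvement $a_t^+\ge0$ and an amount of gaming $a_t^-\ge0$. Its post-action attribute, its observed feature and its next attribute are
\[
y_t=x_t+a_t^+,\qquad z_t=y_t+a_t^-,\qquad x_{t+1}=\gamma y_t+\delta l_{t+1}.
\]
A \emph{strategy} is a sequence of actions. It is \emph{honest} if $a_t^-=0$ for all $t$. To \emph{idle} is to take $a_t^+=a_t^-=0$.

\paragraph{The principal}
The principal chooses a \emph{ladder} of increasingly difficult thresholds $0=\mu_0<\mu_1<\dots<\mu_L$. An agent at level $l$ is promoted to $l+1$ if $l<L$ and $z_t\ge\mu_{l+1}$. It is relegated to $l-1$ if $z_t<\mu_l$, and otherwise it stays. We call a state $(l,x)$ \emph{qualified} if $x\ge\mu_l$. Every \emph{entry state} $(0,x)$ is qualified.

\paragraph{The agent's problem}
The agent maximizes
\[
U=\sum_{t\ge0}\beta^t\big(r\,l_{t+1}-c^+a_t^+-c^-a_t^-\big).
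\]
As in HAL, ties go to improvement: of two optimal strategies, the agent prefers the one that improves more at the first step where they differ. We call its choice the \emph{best response}. Strategies with infinite discounted cost are worse than idling, and we ignore them.

\paragraph{The principal's problem}
Given a target $M>0$, the problem $\mathbf P(M,r)$ is to minimize $L$ over ladders for which
\begin{enumerate}
\item[(i)] the best response is honest, from every qualified state;
\item[(ii)] the best response has $\liminf_t y_t\ge M$ and $\lim_t l_t=L$, from every entry state.
\end{enumerate}
HAL write (i) without naming the initial states. Their proof applies it to entry states and to agents who start higher, such as one at level $L-1$ with attribute just below $\mu_L$ (their Lemma~D.1). The wording of (i) makes this explicit, and Section~\ref{sec:discussion} treats the other readings.

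\paragraph{Normalization}
Measure attributes in units of $\delta/(1-\gamma)$ and utility in units of $c^+\delta/(1-\gamma)$. Then
\begin{equation}\label{eq:dyn}
x_{t+1}=\gamma y_t+(1-\gamma)l_{t+1},\qquad
U=\sum_{t\ge0}\beta^t\big(\rho\,l_{t+1}-a_t^+-c\,a_t^-\big),
\end{equation}
where $\rho=(1-\gamma)r/(c^+\delta)$ and $c=c^-/c^+<1$. We use these units from now on, except in the statement of Theorem~\ref{thm:main}. Put
\[
\varepsilon=\rho-(1-\beta),\qquad q=\beta\gamma,\qquad
\sigma=\sqrt{1-\beta\gamma^2},\qquad c_*=\frac{2(1-q)}{1+\sigma}.
\]

\paragraph{An immediate result: the utility telescopes}

\begin{proposition}\label{prop:identity}
For every ladder, strategy and time $\tau$,
\begin{equation}\label{eq:identity}
\sum_{t\ge\tau}\beta^t\big(\rho\,l_{t+1}-a_t^+\big)
=\beta^\tau x_\tau+\sum_{t\ge\tau}\beta^t\big[\varepsilon\,l_{t+1}-(1-q)(y_t-l_{t+1})\big].
\end{equation}
\end{proposition}

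In effect, the agent earns $\varepsilon$ per level in each period and pays a rent of $1-q$ on each unit by which its attribute exceeds its level. The critical reward rate is the one with $\varepsilon=0$.

\section{The Agent's Optimal Strategy on the Natural Ladder}\label{sec:agent}

HAL's thresholds become $\mu_l=l$ in our units. We call this the \emph{natural ladder}. By \eqref{eq:identity}, the temptation to game is the rent saved on the \emph{shortfall}
\[
d_t=(l_{t+1}-y_t)_+ .
\]
An agent that stays or is promoted must cover its whole shortfall by gaming. An agent that is being relegated carries its shortfall for free, and this is the one real difficulty. The next lemma shows that the free part is a limited share of the total, because the shortfall had to be built up first.

\begin{lemma}\label{lem:shortfall}
On the natural ladder, every strategy from a qualified state satisfies
\[
\sum_{t\ge0}\beta^t a_t^-\ \ge\ \frac{1+\sigma}{2}\sum_{t\ge0}\beta^t d_t .
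\]
\end{lemma}

\begin{theorem}\label{thm:agent}
Suppose $\varepsilon\ge0$ and $c>c_*$. On the natural ladder, the best response from every qualified state is the \emph{honest climb}
\[
a_t^+=\big(\min\{l_t+1,L\}-x_t\big)_+,\qquad a_t^-=0 .
\]
\end{theorem}

\paragraph{Interpreting the cost condition}
By Lemma~\ref{lem:shortfall}, a discounted unit of gaming supports at most $2/(1+\sigma)$ discounted units of shortfall. It therefore saves at most $c_*$ in rent, while it costs $c$.

\section{The Principal's Optimal Decision}\label{sec:principal}

We now state the main result in the original units. Parts (1) and (2) are Theorem~4.2 of HAL, and the last sentence is new.

\begin{theorem}\label{thm:main}
Let $\delta>0$ and $r_*=\frac{1-\beta}{1-\gamma}c^+\delta$.
\begin{enumerate}
\item[(1)] If $r<r_*$, then $\mathbf P(M,r)$ is infeasible for every $M$.
\item[(2)] If $r\ge r_*$ and
\begin{equation}\label{eq:old}
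c^-\ge\max\Big\{\big(1+\tfrac{\beta\gamma}{2}\big)(1-\beta\gamma),\ \beta\gamma(1-\beta^2\gamma^2)\Big\}\,c^+,
\end{equation}
then for every $M$ the ladder $\mu_l=\frac{\delta l}{1-\gamma}$ with $L=\lceil(1-\gamma)M/\delta\rceil$ is feasible. It is optimal if $r=r_*$.
\end{enumerate}
Moreover, (2) holds with \eqref{eq:old} replaced by the strictly weaker condition
\begin{equation}\label{eq:new}
c^->\frac{2(1-\beta\gamma)}{1+\sqrt{1-\beta\gamma^2}}\,c^+ .
\end{equation}
\end{theorem}

\paragraph{Feasibility}
Condition \eqref{eq:new} says $c>c_*$, so feasibility is immediate from Theorem~\ref{thm:agent}. At $\beta=\gamma=0.8$, the values in HAL's main experiment, the bound on $c^-/c^+$ falls from about $0.475$ to about $0.424$. We do not claim that \eqref{eq:new} is necessary.

\paragraph{Infeasibility and optimality}
Both come from the position of the top threshold. If $\mu_L<L$, an agent just below it games once and lets the leg-up do the rest. If $\mu_L\ge L$ and $\varepsilon\le0$, with one of the two strict, then \eqref{eq:identity} shows that an honest agent would rather stop at a lower level. So $\varepsilon<0$ leaves no possible value of $\mu_L$, and $\varepsilon=0$ forces $\mu_L=L$.

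\section{Discussion}\label{sec:discussion}

\paragraph{Fewer initial states}
One could impose (i) only at entry states. Our proof of part (2), including optimality, covers this reading as it stands. Our proof of part (1) needs (i) at one further state, $(L-1,x)$ with $x$ just below $\mu_L$, which HAL also use. Without some such state, part (1) is false.

\begin{proposition}\label{prop:entry}
If (i) is imposed only at entry states and $c>1-q$, then $\mathbf P(M,r)$ is feasible for every $M$ and every $r>0$.
\end{proposition}

\paragraph{More initial states}
HAL's fixed-point argument also covers agents whose attribute is up to one level short of their current threshold. Under their cost condition, a different potential in Lemma~\ref{lem:shortfall} covers these agents too. No argument can cover all states.

\begin{proposition}\label{prop:more}
Consider the natural ladder.
\begin{enumerate}
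\item[(a)] If $\varepsilon\ge0$ and \eqref{eq:old} holds, the honest climb is the best response whenever $x_0\ge l_0-1$.
\item[(b)] For some parameters satisfying these two conditions, there is a state from which no honest strategy is optimal.
\end{enumerate}
\end{proposition}

\section*{Impact Statement}
This paper concerns the proof of a theorem about a stylized model. Anyone applying the theorem should note that its guarantee of honesty need not extend to people placed far above their qualification.

\begin{thebibliography}{99}

\bibitem[Hardt et~al.(2016)]{hardt}
M.~Hardt, N.~Megiddo, C.~Papadimitriou and M.~Wootters.
Strategic classification. In \emph{ITCS}, 2016.

\bibitem[Harris et~al.(2021)]{harris}
K.~Harris, H.~Heidari and Z.~S. Wu.
Stateful strategic regression. In \emph{NeurIPS}, 2021. arXiv:2106.03827.

\bibitem[Huang et~al.(2026a)]{hal}
Z.~Huang, L.~Alkarmi and M.~Liu.
Multi-level strategic classification: Incentivizing improvement through promotion and relegation dynamics. In \emph{ICML}, 2026. arXiv:2602.11439.

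\bibitem[Huang et~al.(2026b)]{hal2}
Z.~Huang, L.~Alkarmi and M.~Liu.
Sequential strategic classification with multi-stage selective classifiers. arXiv:2605.04202, 2026.

\bibitem[Jorgenson(1963)]{jorgenson}
D.~W. Jorgenson.
Capital theory and investment behavior. \emph{American Economic Review}, 53(2):247--259, 1963.

\bibitem[Kamihigashi and Roy(2006)]{kamihigashi}
T.~Kamihigashi and S.~Roy.
Dynamic optimization with a nonsmooth, nonconvex technology: The case of a linear objective function. \emph{Economic Theory}, 29, 2006.

\bibitem[Kingman(1962)]{kingman}
J.~F.~C. Kingman.
Some inequalities for the queue GI/G/1. \emph{Biometrika}, 49:315--324, 1962.

\bibitem[Kleinberg and Raghavan(2019)]{kleinberg}
J.~Kleinberg and M.~Raghavan.
How do classifiers induce agents to invest effort strategically? In \emph{EC}, 2019.

\bibitem[Ng et~al.(1999)]{ng}
A.~Y. Ng, D.~Harada and S.~Russell.
Policy invariance under reward transformations: Theory and application to reward shaping. In \emph{ICML}, pages 278--287, 1999.

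\bibitem[Spence and Starrett(1975)]{spence}
M.~Spence and D.~Starrett.
Most rapid approach paths in accumulation problems. \emph{International Economic Review}, 16(2):388--403, 1975.

\end{thebibliography}

\appendix

\section{Related Works}\label{app:related}

\paragraph{Long-term strategic classification.}
\citet{harris} study a regression setting in which effort accumulates across rounds. \citet{hal2} consider a ladder with random outcomes and compare myopic policies on it. Neither treats Theorem~\ref{thm:main}.

\paragraph{Ideas taken from HAL.}
The model, the theorem and the natural ladder are HAL's. Proposition~\ref{prop:identity} is the trajectory form of their substitution $W=V+c^+x$. Lemma~\ref{lem:low} is their Lemma~D.1(1), reproved with the same deviation. Lemma~\ref{lem:overshoot} is a fact that they read off the Bellman equation. The deviation in Lemma~\ref{lem:high}, stopping at a level that sustains itself, appears in their Lemma~D.2 and their optimality argument. None of their results is assumed below.

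\paragraph{Telescoping and quadratic potentials.}
The rent $1-q$ is the user cost of capital \citep{jorgenson}. Rewriting a linear objective in terms of the state alone is the method of most rapid approach paths \citep{spence}; see \citet{kamihigashi} for a discrete-time nonconvex model. It is also a case of potential-based reward shaping \citep{ng}. The shortfall obeys an inequality resembling Lindley's recursion for waiting times in a queue, and bounding such a quantity by telescoping its square is the idea of \citet{kingman}. Lemma~\ref{lem:shortfall} is a discounted, deterministic use of that idea.

\section{Preliminary: Proof of Proposition~\ref{prop:identity}}\label{app:identity}

By \eqref{eq:dyn}, $\beta x_{t+1}=qy_t+(\beta-q)l_{t+1}$. Together with $a_t^+=y_t-x_t$, this gives
\[
\rho\,l_{t+1}-a_t^+=x_t-\beta x_{t+1}+\varepsilon\,l_{t+1}-(1-q)(y_t-l_{t+1}).
\]
Multiply by $\beta^t$ and sum over $t\ge\tau$. All the series converge absolutely, because the discounted cost is finite and $0\le x_t\le y_t\le x_0+L+\sum_{i\le t}a_i^+$. \qed

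\section{The Agent's Optimal Strategy on the Natural Ladder}\label{app:agent}

\subsection{Proof of Lemma~\ref{lem:shortfall}}

Let $s_t=-1$ if the agent is relegated at time $t$, and $s_t=1$ otherwise. If $s_t=1$ then $z_t\ge l_{t+1}$, so $a_t^-\ge d_t$. Thus $2a_t^-\ge(1+s_t)d_t$ for every $t$, and it suffices to show that $\sum_t\beta^t(s_t-\sigma)d_t\ge0$.

Put $d_{-1}=0$. We have $l_t-x_t\le\gamma d_{t-1}$, by qualification for $t=0$ and by \eqref{eq:dyn} for $t\ge1$. Hence $l_{t+1}-y_t\le s_t+\gamma d_{t-1}$, and multiplying by $d_t$ gives
\[
d_t(d_t-\gamma d_{t-1})\le s_td_t .
\]
Let $w=1-s_t\sigma>0$. Then $ws_t=s_t-\sigma$ and $2w-w^2=1-\sigma^2=\beta\gamma^2$. Completing the square,
\[
2(s_t-\sigma)d_t\ \ge\ 2w\,d_t(d_t-\gamma d_{t-1})
\ =\ (wd_t-\gamma d_{t-1})^2+\gamma^2\big(\beta d_t^2-d_{t-1}^2\big).
\]
Multiply by $\beta^t$ and sum. The last term telescopes to $0$, since $d_{-1}=0$ and $0\le d_t\le L$. \qed

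\subsection{Proof of Theorem~\ref{thm:agent}}

Mark the quantities of the honest climb with bars, and take any other strategy from the same state. Levels rise by at most one per step, so $l_t\le\bar l_t=\min\{l_0+t,L\}$. If the climb never needs effort, it earns the largest possible reward at no cost and is the only optimal strategy.

Otherwise let $T$ be the first time with $\bar a_T^+>0$. Then $\bar y_t=\bar l_{t+1}$ at $t=T$. This equality persists for all $t\ge T$, because it implies $\bar x_{t+1}=\bar l_{t+1}\le\bar l_{t+2}$. For $t<T$, \eqref{eq:dyn} gives $x_{t+1}-\bar x_{t+1}\le\gamma(x_t-\bar x_t+a_t^+)$, so
\[
\beta^T(x_T-\bar x_T)\le\sum_{t<T}q^{T-t}\beta^ta_t^+\le q\sum_{t<T}\beta^ta_t^+ .
\]
Apply \eqref{eq:identity} with $\tau=T$ to both strategies, and drop the nonnegative terms $\rho(\bar l_{t+1}-l_{t+1})$ for $t<T$ and $\varepsilon(\bar l_{t+1}-l_{t+1})$ for $t\ge T$. This yields
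\[
\bar U-U\ \ge\ (1-q)\sum_{t<T}\beta^ta_t^+
+(1-q)\sum_{t\ge T}\beta^t(y_t-l_{t+1})+c\sum_{t\ge0}\beta^ta_t^- .
\]
Since $y_t-l_{t+1}=(y_t-l_{t+1})_+-d_t$, we obtain
\begin{equation}\label{eq:gap}
\bar U-U\ \ge\ (1-q)\sum_{t<T}\beta^ta_t^+
+(1-q)\sum_{t\ge T}\beta^t(y_t-l_{t+1})_+
+\sum_{t\ge0}\beta^t\big[c\,a_t^--(1-q)d_t\big].
\end{equation}
By Lemma~\ref{lem:shortfall}, the last sum is at least $(c-c_*)\sum_t\beta^ta_t^-$. All three terms are therefore nonnegative, and the climb is optimal.

For any other optimal strategy all three terms vanish. Such a strategy is honest, agrees with the climb before $T$, and has $y_t\le l_{t+1}\le\bar l_{t+1}=\bar y_t$ from $T$ on. At the first step where it differs from the climb it thus improves less, so the agent chooses the climb. \qed

\section{Principal's Optimal Design}\label{app:principal}

The following three lemmas apply to an arbitrary ladder. Each is proved by exhibiting one deviation.

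\begin{lemma}[Low top threshold]\label{lem:low}
If $\mu_L<L$, there is a qualified state from which no honest strategy is optimal.
\end{lemma}
\begin{proof}
Start at level $L-1$ with $x_0=\mu_L-\eta$, where $\eta\in(0,\rho]$ is so small that $x_0\ge\mu_{L-1}$ and $\gamma x_0+(1-\gamma)L\ge\mu_L$. Gaming by $\eta$ once and then idling secures level $L$ forever at cost $c\eta<\eta$. At time $0$, an honest strategy either pays at least $\eta$ or forgoes a reward of at least $\rho\ge\eta$.
\end{proof}

\begin{lemma}[No overshooting]\label{lem:overshoot}
Suppose $\mu_j\le j$. An optimal strategy from $(0,0)$ has $y_t\le j$ and $x_{t+1}\le j$ as long as $l_1,\dots,l_{t+1}\le j$.
\end{lemma}
\begin{proof}
If $y_t>\max\{x_t,\mu_{l_{t+1}}\}$, lower $a_t^+$ by a small $\eta>0$ and raise $a_{t+1}^+$ by $\gamma\eta$. This changes no level and no later $y_i$, and it saves $\beta^t(1-q)\eta$. So an optimal strategy has $y_t\le\max\{x_t,\mu_{l_{t+1}}\}$, and the claim follows from \eqref{eq:dyn} by induction on $t$.
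\end{proof}

\begin{lemma}[High top threshold]\label{lem:high}
Suppose $\varepsilon\le0$ and $\mu_L\ge L$, with at least one inequality strict. Then no honest optimal strategy from $(0,0)$ reaches level $L$.
\end{lemma}
\begin{proof}
Suppose one does. Let $j$ be the highest level below $L$ with $\mu_j\le j$, which exists because $\mu_0=0$. Then $\mu_l\ge l$ for all $l>j$. Let $\tau$ be the time of the first promotion from $j$ to $j+1$. By Lemma~\ref{lem:overshoot}, $x_\tau\le j$.

We claim that $y_t\ge l_{t+1}\ge j$ for all $t\ge\tau$. An honest promotion to a level above $j$ has $y_t\ge\mu_{l_{t+1}}\ge l_{t+1}$, and this covers $t=\tau$. At any later step without promotion, induction and \eqref{eq:dyn} give $y_t\ge x_t\ge l_t\ge j$. So $y_t\ge l_{t+1}$, and $y_t\ge\mu_j$ rules out relegation below $j$.

At time $\tau$ the agent could instead improve to exactly $j$ and then idle. Since $\mu_j\le j<\mu_{j+1}$, its level and attribute would equal $j$ forever. By \eqref{eq:identity}, this change gains
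\[
\sum_{t\ge\tau}\beta^t\big[-\varepsilon(l_{t+1}-j)+(1-q)(y_t-l_{t+1})\big].
\]
Every bracket is nonnegative by the claim. At the promotion to $L$, the bracket is at least $-\varepsilon(L-j)+(1-q)(\mu_L-L)>0$. This contradicts optimality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We work in normalized units. The sign of $r-r_*$ is that of $\varepsilon$, and the proposed ladder is the natural one with $L=\lceil M\rceil$.

\paragraph{Infeasibility.}
Let $\varepsilon<0$. Lemma~\ref{lem:low} excludes every ladder with $\mu_L<L$, and Lemma~\ref{lem:high} excludes every ladder with $\mu_L\ge L$.

\paragraph{Feasibility.}
Let $\varepsilon\ge0$ and $c>c_*$. By Theorem~\ref{thm:agent}, the best response from every qualified state is honest and has $y_t\ge l_{t+1}=L\ge M$ for all $t\ge L-1$.

\paragraph{Optimality of the sequence.}
Let $\varepsilon=0$ and take any feasible ladder, with top level $L'$. Lemma~\ref{lem:high} gives $\mu_{L'}\le L'$. By Lemma~\ref{lem:overshoot} with $j=L'$, the best response from $(0,0)$ has $y_t\le L'$ for all $t$. Hence $L'\ge\lceil M\rceil$.

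\paragraph{Comparison of the cost conditions.}
It remains to show that the bound in \eqref{eq:new} is smaller than the one in \eqref{eq:old}, that is,
\[
\frac{2}{1+\sigma}<\max\Big\{1+\frac q2,\ q(1+q)\Big\}.
\]
Note that $q>1-\sigma^2$. If $1+\sigma\ge\sqrt2$, then $\frac2{1+\sigma}=1+\frac{1-\sigma^2}{(1+\sigma)^2}<1+\frac q2$. Otherwise $\sigma(1+\sigma)<2-\sqrt2<\frac23$, and
\[
q(1+q)(1+\sigma)>(2-3\sigma^2)(1+\sigma)=2+\sigma\big(2-3\sigma(1+\sigma)\big)>2 .
\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\section{The Scope of the No-Gaming Constraint}

This appendix supports Section~\ref{sec:discussion}. Theorem~\ref{thm:main} does not depend on it.

\subsection{Proof of Proposition~\ref{prop:entry}}

Since $c>1-q$, there is an integer $L\ge M$ with $\theta:=1/\sum_{t<L}q^t<c$. Take
\[
0<\mu_1<\min\{1,\rho\beta^{L-1}\},\qquad \mu_{l+1}=\gamma\mu_l+(1-\gamma)l\quad(1\le l<L).
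\]
By induction $\mu_l<l$ for $l\ge1$, so the thresholds increase strictly. From $(0,x_0)$, the agent can improve once by $g=(\mu_1-x_0)_+$ and then idle. It is promoted at each of the first $L$ steps and stays at $L$, so it earns the largest possible reward at cost $g$.

A strategy that misses one of these promotions forgoes at least $\rho\beta^{L-1}>g$. A strategy that obtains them all satisfies
\[
a_t^-+\sum_{i\le t}\gamma^{t-i}a_i^+\ge\gamma^tg\qquad(0\le t<L).
\]
Multiplying by $\theta\beta^t$ and summing gives $\sum_{t<L}\beta^t(a_t^++\theta a_t^-)\ge g$. Its cost is thus at least $g$, and more than $g$ if it games. So the first strategy is the best response, and its attribute tends to $L\ge M$. \qed

\subsection{Proof of Proposition~\ref{prop:more}}

\paragraph{Part (a).}
The proof of Theorem~\ref{thm:agent} uses qualification only to show that the last sum in \eqref{eq:gap} is nonnegative, and positive if the strategy games. Condition \eqref{eq:old} reads $c\ge(1+\lambda)(1-q)$ with $\lambda=\max\{q/2,\ q+q^2-1\}$. Put $e_t=l_t-x_t$ and $\phi(v)=\sum_{i\ge1}q^{i-1}(v-i)_+$. Since $\phi(e_0)=0$ and $\phi\ge0$, it suffices to prove
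\begin{equation}\label{eq:pl}
d_t-(1+\lambda)a_t^-\le\phi(e_t)-\beta\phi(e_{t+1}),
\end{equation}
with strict inequality when $a_t^->0$. The function $\phi$ is nondecreasing and satisfies $\phi(v)=(v-1)_++q\phi(v-1)$. Also, $e_{t+1}\le\gamma d_t$ gives $\beta\phi(e_{t+1})\le q\phi(d_t)$, strictly if $d_t>1$.

If $d_t=0$, the right side of \eqref{eq:pl} is nonnegative. If $d_t>0$ and the agent is relegated, then $e_t\ge d_t+1$, so the right side is at least $\phi(d_t+1)-q\phi(d_t)=d_t$. In the remaining case $a_t^-\ge d_t>0$ and $e_t\ge d_t-1$. The left side is then at most $-\lambda d_t$, while
\[
\phi(e_t)-\beta\phi(e_{t+1})\ge\phi(d_t-1)-q\phi(d_t)
\ge(1-q^2)(d_t-2)_+-q(d_t-1)_+\ge-\lambda d_t .
\]
The last step holds for $d_t\le2$ because $\lambda\ge q/2$, and it extends beyond $2$ because $\lambda\ge q+q^2-1$. The first step is strict if $d_t>1$, and the last is strict if $d_t\le1$.

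\paragraph{Part (b).}
Take $\beta=0.5$, $\gamma=0.9$, $c=0.674$, $\rho=243$ and $L=1000$. Then $\varepsilon>0$, and \eqref{eq:old} asks for $c\ge0.67375$. Start from $(999,0)$, and define the loss of a strategy as $\rho L/(1-\beta)-U$.

Suppose the agent games to the top at time $0$, idles at time $1$, improves from $x_2=189.9$ to $1000$ at time $2$, and idles thereafter. Its loss is $674+243/2+810.1/4=998.025$. Every honest strategy loses more:
\begin{itemize}
\item If it is not relegated at time $0$, it pays at least $999$.
\item If it is relegated at time $0$ but not at time $1$, it forgoes at least $(2+\frac12)\rho$ and pays at least $(998-99.8)/2$, for a total of $1056.6$.
\item If it is relegated at both times, it forgoes at least $(2+\frac32+\frac24+\frac18)\rho=1002.375$. \qed
\end{itemize}

\end{document}
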